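\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\nor}[1]{\lVert #1\rVert}

\title{The Wide Limit of Neural Actor-Critic Methods for Hamilton--Jacobi--Bellman PDEs: A Short Proof and a Sharp Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

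\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cohen, Hebner, Jiang and Sirignano that their clipped actor-critic dynamics for Hamilton--Jacobi--Bellman equations converge, in expected Sobolev norm, to an infinite-dimensional ODE as the networks widen. The original proof shows that the empirical tangent kernels converge faster than the clipping level grows. Ours needs no convergence rate for a kernel, no derivative of a kernel in the parameters, and no estimate of the clipping error. The only rate used for the dynamics is that of one scalar sample mean. We obtain convergence uniformly on bounded time intervals, with no relation between the two widths. We also find the exact range of the theorem: its conclusion holds if and only if an untrained critic neuron satisfies a certain tail condition. This condition is weaker than a variance bound used in the original proof. It follows from the original hypotheses when the scaling exponent is at least $2/3$. For smaller exponents, an example shows that the original statement is false without it.
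\end{abstract}

\section{Introduction}

\subsection{Actor-critic training for stochastic control}

Consider steering a diffusion $dX_t=b(X_t,u_t)dt+\Phi(X_t,u_t)dW_t$ until it leaves a bounded open set $\Omega\subset\R^d$, with running cost $c$, exit cost $g$ and discount rate $\gamma\geq0$. For a feedback control $U$ and a function $Q$, put
\begin{align*}
H(U,Q)(x)&=b(x,U(x))\cdot\nabla Q(x)+\tfrac12\mathrm{Tr}\big(\Phi\Phi^\intercal(x,U(x))\,\mathrm{Hess}\,Q(x)\big)+c(x,U(x)),\\
\cL^UQ&=H(U,Q)-\gamma Q,
\end{align*}
and let $\partial_uH$ be the derivative of $H$ in the action. The Hamilton--Jacobi--Bellman (HJB) equation for the value function is $\inf_U\cL^UV=0$ in $\Omega$, with $V=g$ on $\partial\Omega$.

Cohen, Hebner, Jiang and Sirignano \cite{CHJS} solve this equation by training two shallow networks together. A critic $\hQ_t$ of width $N^*$ is driven by the residual $\cL^{\hU_t}\hQ_t$, and an actor $\hU_t$ of width $N$ is driven by the residual $\partial_uH(\hU_t,\hQ_t)$. Their main result \cite[Theorem 3.10]{CHJS} asserts that
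\begin{equation}\label{goal}
\lim_{N,N^*\to\infty}\E\Big[\nor{\hQ_t-Q_t}_{\cH^2}+\nor{\hU_t-U_t}_{L^2}\Big]=0\qquad\text{for every }t\geq0,
\end{equation}
where $(Q_t,U_t)$ solves a deterministic ODE in function space. This is the statement we reprove.

\subsection{Challenges in passing to the wide limit}

Take either network and call its width $n$. Its output moves with velocity $\widehat\cK\hr$, where $\widehat\cK$ is the empirical tangent kernel and $\hr$ is the residual, clipped at a level of order $n^\delta$. The limit moves with velocity $\cK r$. The difference can be split in two ways:
\begin{align}
\widehat\cK\hr-\cK r&=\cK(\hr-r)+(\widehat\cK-\cK)\hr\label{old_split}\\
&=\widehat\cK(\hr-r)+(\widehat\cK-\cK)r.\label{new_split}
\end{align}
The proof in \cite{CHJS} follows \eqref{old_split}. There $\hr$ depends on all the neurons and is only known to be $O(n^\delta)$. One must therefore show that $\widehat\cK-\cK$, with two space derivatives, is $o(n^{-\delta})$ throughout training.

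In \eqref{new_split}, the kernel error acts on one deterministic function, so continuity and the ordinary law of large numbers dispose of it. The obstacle is now the first term. The norm of $\widehat\cK$ is controlled by the random average $M_n=\frac1n\sum_i(1+|w_0^i|^2)$ over the initial inner weights. Gronwall's inequality would then produce a factor $e^{CM_n}$, which may have infinite expectation. We avoid this with the inequality
\begin{equation}\label{trick}
M_n\nor{\hr-r}_{L^2}\leq m\nor{\hr-r}_{L^2}+Cn^\delta|M_n-m|,\qquad m=\E M_n.
\end{equation}
The Gronwall constant becomes deterministic, and $n^\delta$ only has to be beaten by the fluctuation of an average of i.i.d.\ real numbers.

\subsection{Features of this proof}

The proof of \eqref{goal} in \cite{CHJS} passes through eight auxiliary results. The present argument simplifies it in three ways.
\begin{itemize}
\item The quantitative kernel estimates \cite[Lemmas 5.6 and 5.7]{CHJS} are not needed. Of the kernel of a neuron we use only a bound on its size and its continuity. The size bound is already required to define the limit ODE.
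\item There is no clipping error (cf.\ \cite[Lemma 5.8]{CHJS}), because at large widths clipping leaves the limit residuals unchanged.
\item The actor and the critic are covered by a single lemma about one network with an arbitrary input. In particular, we need no reduction to $N=N^*$.
\end{itemize}

The statement itself needs one correction. With only the third moment of the weights assumed in \cite{CHJS}, \eqref{goal} can fail before training begins. We prove \eqref{goal} under a tail condition \eqref{tail} and show that \eqref{goal} implies \eqref{tail}. Our proof thus covers every instance of the original hypotheses in which the original conclusion is true.

\section{Review of Wide-Limit Proofs for Neural PDE Solvers}

\subsection{Quantitative kernel convergence}

In \cite{CJS}, Cohen, Jiang and Sirignano introduce the Q-PDE algorithm and derive its wide limit from the splitting \eqref{old_split}. The same scheme is applied to the Deep Galerkin Method in \cite{JSC} and to the actor-critic pair in \cite{CHJS}, which is the work closest to ours. We take four elementary ingredients from these papers and prove them again below: the Lipschitz estimate for the residuals, the size bound on the kernel, the bound on the displacement of a neuron, and the Picard--Lindel\"of construction of the limit.

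The proofs of \cite[Lemmas 5.5 and 5.7]{CHJS} treat as finite the variances of second derivatives that can be of size $|w_0|^2$. A third moment does not ensure this, which is why a correction is needed.

\subsection{Almost sure limits}

In \cite{SSC}, Sirignano, Spiliopoulos and Cohen prove an almost sure wide limit, uniform on bounded time intervals, for the Deep Galerkin Method applied to semilinear equations. They treat the untrained network by the Marcinkiewicz--Zygmund strong law and work with empirical moments of the inner weights. Both devices have counterparts here. Their theorem concerns a different flow, and an almost sure limit does not by itself give convergence in expectation. It is for the expectation that we need \eqref{trick}.

\subsection{Lazy training and laws of large numbers}

The tangent kernel limit is due to Jacot, Gabriel and Hongler \cite{JGH}, who already allow a general training direction, as we do in Lemma \ref{lemma_one}. Comparison with a model whose kernel is frozen at initialization is the lazy training principle of Chizat, Oyallon and Bach \cite{COB}, applied to temporal-difference learning in \cite{AL}. Comparing interacting particles with independent ones that have the same initial data is standard in propagation of chaos \cite{Sznitman}. Lemma \ref{lemma_lln} is a classical law of Marcinkiewicz--Zygmund type (see \cite{PR,deAcosta} for scalar and vector-valued relatives), and we include the usual truncation proof.

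\section{The Algorithm and its Wide Limit}

We keep the setting and hypotheses of \cite{CHJS}, including the action space $\R$.\footnote{For actions in $\R^k$, the actor's outer weights are vectors, its kernel \eqref{kernel} is a matrix, and clipping acts on each coordinate. The bounds and proofs below are unchanged.} Let $\mu$ be a finite, absolutely continuous measure on $\Omega$ with full support, and write $L^2=L^2(\mu)$. Let $\cH^2$ be the separable Hilbert space obtained by completing $C^2=C^2(\overline\Omega)$ in the norm $\nor{Q}_{\cH^2}^2=\sum_{|\nu|\leq2}\nor{D_\nu Q}_{L^2}^2$. The parameters of a neuron are written $p=(h,w,z)\in\R\times\R^d\times\R$.

\begin{assumption}[Problem data]\label{ass_data}
The functions $b$, $\Phi\Phi^\intercal$ and $c$, and their first two derivatives in the action, are bounded and continuous on $\overline\Omega\times\R$. We are given $\overline g\in C^2$ extending $g$, and $\eta\in C_b^3(\R^d)$ which is positive on $\Omega$ and zero on $\partial\Omega$.
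\end{assumption}

\begin{assumption}[Networks]\label{ass_net}
The activation $\sigma$ is a non-constant element of $C_b^4(\R)$, and $\beta\in(\frac12,1)$. All neurons of both networks start as independent copies of $p_0=(h_0,w_0,z_0)$. These three components are independent, $h_0$ is bounded and centered, and $\E|w_0|^3+\E|z_0|<\infty$.
\end{assumption}

\begin{assumption}[Clipping and learning rates]\label{ass_clip}
Let $\delta\in(0,\frac{1-\beta}{4})$. Each $\psi^n\in C_b^2(\R)$ is increasing, equals the identity on $[-n^\delta,n^\delta]$, and satisfies $|\psi^n|\leq2n^\delta$ and $|(\psi^n)'|\leq1$. The functions $F^n=\psi^n\cdot(\psi^n)'$ are Lipschitz uniformly in $n$. The rates $\alpha_t,\omega_t\geq0$ are deterministic, bounded and continuous.
\end{assumption}

Thus both $\psi^n$ and $F^n$ are bounded by $2n^\delta$, are Lipschitz uniformly in $n$, and equal the identity on $[-n^\delta,n^\delta]$.

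\subsection{The training dynamics}

For $\chi\in\{\eta,1\}$, define the neuron $f_\chi(p,x)=\chi(x)\,h\,\sigma(w\cdot x+z)$. The critic and actor are
\[
\hQ_t=\overline g+(N^*)^{-\beta}\sum_{i=1}^{N^*}f_\eta(\phi_t^i,\cdot),\qquad
\hU_t=N^{-\beta}\sum_{i=1}^{N}f_1(\theta_t^i,\cdot).
\]
Written neuron by neuron, the training flow of \cite{CHJS} is
\begin{equation}\label{flow}
\begin{split}
\frac{d\phi_t^i}{dt}&=(N^*)^{\beta-1}\int_\Omega\omega_tF^{N^*}\big(\cL^{\hU_t}\hQ_t(x)\big)\,\nabla_pf_\eta(\phi_t^i,x)\,d\mu(x),\\
\frac{d\theta_t^i}{dt}&=-N^{\beta-1}\int_\Omega\alpha_t\psi^{N}\big(\partial_uH(\hU_t,\hQ_t)(x)\big)\,\nabla_pf_1(\theta_t^i,x)\,d\mu(x).
\end{split}
\end{equation}

\subsection{Convergence to the limit ODE}

The tangent kernel of a single neuron is
\begin{equation}\label{kernel}
\begin{split}
k_\chi(p;x,y)&=\nabla_pf_\chi(p,x)\cdot\nabla_pf_\chi(p,y)\\
&=\chi(x)\chi(y)\big[\sigma(w\cdot x+z)\sigma(w\cdot y+z)+h^2\sigma'(w\cdot x+z)\sigma'(w\cdot y+z)(x\cdot y+1)\big].
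\end{split}
\end{equation}
Set
\[
K_\chi(p)r=\int_\Omega r(x)\,k_\chi(p;x,\cdot)\,d\mu(x),\qquad\cK_\chi r=\E[K_\chi(p_0)r].
\]
The operators of \cite{CHJS} are $\cB=\cK_\eta$ and $\cA=\cK_1$, and the limit ODE is
\begin{equation}\label{limit}
\frac{dQ_t}{dt}=\omega_t\,\cB\cL^{U_t}Q_t,\qquad\frac{dU_t}{dt}=-\alpha_t\,\cA\,\partial_uH(U_t,Q_t),\qquad(Q_0,U_0)=(\overline g,0).
\end{equation}

\begin{lemma}[Well-posedness]\label{lemma_exist}
Under Assumptions \ref{ass_data}--\ref{ass_clip}, equation \eqref{limit} has a unique solution in $C([0,\infty);C^2\times C^0(\overline\Omega))$. The flow \eqref{flow} also has a unique global solution.
\end{lemma}
\begin{proof}
Given in Section \ref{proofs}.
\end{proof}

\begin{theorem}[Wide limit]\label{thm}
Let Assumptions \ref{ass_data}--\ref{ass_clip} hold, and suppose that $Y=\nor{f_\eta(p_0,\cdot)}_{\cH^2}$ satisfies
\begin{equation}\label{tail}
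\lim_{n\to\infty}n\,\PP(Y>n^\beta)=0.
\end{equation}
Then \eqref{goal} holds. In fact, for every $T>0$,
\[
\lim_{N,N^*\to\infty}\E\sup_{t\leq T}\Big[\nor{\hQ_t-Q_t}_{\cH^2}+\nor{\hU_t-U_t}_{L^2}\Big]=0.
\]
\end{theorem}
\begin{proof}
Given in Section \ref{proofs}.
\end{proof}

\subsection{Analysis of the tail condition}

Condition \eqref{tail} says that, with high probability, no single neuron contributes an amount of order one to the untrained critic. The variance bound used in \cite[Lemma 5.5]{CHJS} gives $\E Y^2<\infty$, which is stronger. The following proposition is not used in the proof of Theorem \ref{thm}. Its purpose is to show that the theorem gives nothing away.

\begin{proposition}[Sharpness]\label{prop}
Let Assumptions \ref{ass_data}--\ref{ass_clip} hold.
\begin{enumerate}
\item Condition \eqref{tail} is necessary for \eqref{goal}.
\item Condition \eqref{tail} holds in each of the following cases:
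\begin{enumerate}
\item $\beta\geq\frac23$;
\item $\E|w_0|^{2/\beta}<\infty$, for example if $w_0$ has a finite fourth moment;
\item $\mu$ has a bounded density and $\sigma''\in L^2(\R)$, as for $\tanh$ and the logistic function.
\end{enumerate}
\item For every $\beta\in(\frac12,\frac23)$, there are data satisfying the assumptions for which \eqref{tail}, and hence \eqref{goal}, fails.
\end{enumerate}
\end{proposition}
\begin{proof}
Given at the end of Section \ref{proofs}.
\end{proof}

\section{Proofs of the Results}\label{proofs}

Fix $T>0$. Constants $C$ are deterministic and may change at each appearance. They may depend on $T$ and the data, but not on the widths. Since $\mu$ is finite, $\nor{\cdot}_{L^2}\leq\nor{\cdot}_{\cH^2}\leq C\nor{\cdot}_{C^2}$. The first two lemmas are routine, and the third contains the argument.

\begin{lemma}[Elementary bounds]\label{lemma_bounds}
\leavevmode
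\begin{enumerate}
\item Let $R(U,Q)$ be either $\cL^UQ$ or $\partial_uH(U,Q)$. Pointwise on $\overline\Omega$, we have $|R(U,Q)|\leq C(1+\nor{Q}_{C^2})$ and
\begin{equation}\label{lip}
|R(\hU,\hQ)-R(U,Q)|\leq C\sum_{|\nu|\leq2}|D_\nu(\hQ-Q)|+C(1+\nor{Q}_{C^2})\,|\hU-U|.
\end{equation}
\item For $r\in L^2$, the map $p\mapsto K_\chi(p)r$ is continuous into $C^2$, and
\begin{equation}\label{size}
\nor{K_\chi(p)r}_{C^2}\leq C(1+h^2)(1+|w|^2)\nor{r}_{L^2}.
\end{equation}
In particular, $\cK_\chi:L^2\to C^2$ is bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Both residuals have the form $a(x,U(x))+\sum_{|\nu|\leq2}a_\nu(x,U(x))D_\nu Q(x)$, with coefficients that are bounded, continuous and uniformly Lipschitz in the action. This gives the first bound. For \eqref{lip}, insert $R(\hU,Q)$.

Each $y$-derivative of \eqref{kernel} brings out at most one factor of $w$. Hence, for $|\nu|\leq2$, the function $D^y_\nu k_\chi$ is bounded by $C(1+h^2)(1+|w|^2)$. It is also uniformly continuous on compact subsets of $\R^{d+2}\times\overline\Omega\times\overline\Omega$. Integrating against $r$ gives part 2.
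\end{proof}

\begin{lemma}[Law of large numbers]\label{lemma_lln}
Let $X,X_1,X_2,\dots$ be i.i.d.\ integrable elements of a separable Hilbert space, and let $\lambda\in(\frac12,1]$. If $n\PP(\nor{X}>n^\lambda)\to0$, and in particular if $\E\nor{X}^{1/\lambda}<\infty$, then
\[
\E\Big\lVert\sum_{i=1}^n(X_i-\E X)\Big\rVert=o(n^\lambda).
\]
\end{lemma}
\begin{proof}
Split each $X_i$ according to whether its norm exceeds $a=n^\lambda$, and center both parts. Using orthogonality for the small parts and the triangle inequality for the large ones, we bound the left side by
\[
\big(n\,\E[\nor{X}^2;\nor{X}\leq a]\big)^{1/2}+2n\,\E[\nor{X};\nor{X}>a].
\]
By hypothesis and monotonicity, $G(s):=\PP(\nor{X}>s)=o(s^{-1/\lambda})$. The first expectation is therefore at most $\int_0^a2sG(s)ds=o(a^2/n)$. The second equals $aG(a)+\int_a^\infty G(s)ds=o(a/n)$, where for $\lambda=1$ we use the integrability of $X$.
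\end{proof}

\begin{lemma}[One network with an arbitrary input]\label{lemma_one}
Fix $\chi\in\{\eta,1\}$, a constant $C_0$, and a deterministic $r\in C([0,T];L^2)$. There are a constant $C$ and a sequence $\varepsilon_n\to0$ with the following property. Let $\hr$ be any random element of $C([0,T];L^2)$ with $\nor{\hr_t}_{L^2}\leq C_0n^\delta$. Let $p_t^1,\dots,p_t^n$ start from independent copies of $p_0$ and satisfy
\[
\frac{dp_t^i}{dt}=n^{\beta-1}\int_\Omega\hr_t(x)\nabla_pf_\chi(p_t^i,x)\,d\mu(x).
\]
Then the output $Z_t=n^{-\beta}\sum_{i=1}^nf_\chi(p_t^i,\cdot)$ satisfies, for all $t\leq T$,
\begin{equation}\label{one}
\int_0^t\E\Big\lVert\frac{dZ_s}{ds}-\cK_\chi r_s\Big\rVert_{\cH^2}ds\leq C\int_0^t\E\nor{\hr_s-r_s}_{L^2}\,ds+\varepsilon_n.
\end{equation}
No independence between $\hr$ and the neurons is assumed.
\end{lemma}
\begin{proof}
We drop the subscript $\chi$. Since $\partial_hf$ is bounded, $|dh_t^i/dt|\leq Cn^{\delta+\beta-1}\leq C$, and so $|h_t^i|\leq C$. The whole gradient $\nabla_pf(p_t^i,x)$ is then bounded, whence
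\begin{equation}\label{move}
|p_t^i-p_0^i|\leq\rho_n:=Cn^{\delta+\beta-1}\longrightarrow0.
\end{equation}
The chain rule gives $dZ_t/dt=\frac1n\sum_iK(p_t^i)\hr_t$, so
\[
\frac{dZ_t}{dt}-\cK r_t=\underbrace{\frac1n\sum_{i=1}^nK(p_t^i)(\hr_t-r_t)}_{I_1}+\underbrace{\frac1n\sum_{i=1}^n\big(K(p_t^i)-K(p_0^i)\big)r_t}_{I_2}+\underbrace{\frac1n\sum_{i=1}^n\big(K(p_0^i)r_t-\cK r_t\big)}_{I_3}.
\]

Let $M_n=\frac1n\sum_i(1+|w_0^i|^2)$ and $m=1+\E|w_0|^2$. By \eqref{size}, \eqref{move} and the bound $\nor{\hr_t-r_t}_{L^2}\leq Cn^\delta$,
\[
\nor{I_1}_{\cH^2}\leq CM_n\nor{\hr_t-r_t}_{L^2}\leq Cm\nor{\hr_t-r_t}_{L^2}+Cn^\delta|M_n-m|.
\]
Since $\E|w_0|^3<\infty$, Lemma \ref{lemma_lln} with $\lambda=\frac23$ gives $\E|M_n-m|=o(n^{-1/3})$. As $\delta\leq\frac13$, it follows that $n^\delta\E|M_n-m|\to0$.

Next, \eqref{move} and the identical distribution of the $p_0^i$ give
\[
\E\nor{I_2}_{\cH^2}\leq\Delta_n(t):=\E\sup_{|p-p_0|\leq\rho_n}\nor{K(p)r_t-K(p_0)r_t}_{\cH^2}.
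\]
By Lemma \ref{lemma_bounds}, the supremum tends to zero and is at most $C(1+|w_0|^2)$. Thus $\Delta_n(t)\to0$ by dominated convergence.

Finally, $r_t$ is deterministic, so $I_3$ is an average of centered, integrable, i.i.d.\ elements of $\cH^2$. Lemma \ref{lemma_lln} with $\lambda=1$ gives $\Gamma_n(t):=\E\nor{I_3}_{\cH^2}\to0$.

We have obtained \eqref{one} with
\[
\varepsilon_n=Cn^\delta\E|M_n-m|+\int_0^T\big(\Delta_n(t)+\Gamma_n(t)\big)dt,
\]
which does not depend on $\hr$. By \eqref{size}, the integrand is bounded uniformly in $n$ and $t$, so $\varepsilon_n\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma_exist}}]
By Lemma \ref{lemma_bounds}, the vector field of \eqref{limit} on the Banach space $C^2\times C^0(\overline\Omega)$ is Lipschitz on bounded sets and grows at most linearly, both uniformly in $t$. It is also continuous in $t$. The Picard--Lindel\"of theorem gives a unique local solution, and Gronwall's inequality excludes blow-up.

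The vector field of \eqref{flow} is likewise continuous in $t$ and, by \eqref{lip}, locally Lipschitz in the parameters. The derivation of \eqref{move} applies on any interval of existence inside $[0,T]$, and this excludes blow-up.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
Let $e_t=\nor{\hQ_t-Q_t}_{\cH^2}+\nor{\hU_t-U_t}_{L^2}$. We apply Lemma \ref{lemma_one} twice, with
\begin{alignat*}{3}
(\chi,n)&=(\eta,N^*),&\qquad\hr_t&=\omega_tF^{N^*}(\cL^{\hU_t}\hQ_t),&\qquad r_t&=\omega_t\cL^{U_t}Q_t,\\
(\chi,n)&=(1,N),&\hr_t&=-\alpha_t\psi^N(\partial_uH(\hU_t,\hQ_t)),&r_t&=-\alpha_t\partial_uH(U_t,Q_t).
\end{alignat*}
In these two cases, $dZ_t/dt-\cK_\chi r_t$ is the time derivative of $\hQ_t-Q_t$ and of $\hU_t-U_t$, respectively.

By continuity, $\sup_{t\leq T}\nor{Q_t}_{C^2}<\infty$, so both limit residuals are bounded on $[0,T]\times\overline\Omega$. Once $N$ and $N^*$ exceed a deterministic threshold, we therefore have
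\[
\cL^{U_t}Q_t=F^{N^*}(\cL^{U_t}Q_t),\qquad\partial_uH(U_t,Q_t)=\psi^N(\partial_uH(U_t,Q_t)).
\]
The clipping functions are uniformly Lipschitz, so \eqref{lip} gives $\nor{\hr_t-r_t}_{L^2}\leq Ce_t$ in both cases. Adding the two instances of \eqref{one} yields
\[
\E\sup_{s\leq t}e_s\leq\E e_0+o(1)+C\int_0^t\E e_s\,ds\qquad(t\leq T),
\]
where $o(1)$ does not depend on $t$ and vanishes as $N,N^*\to\infty$. The left side is finite, because $\E e_0$ and the right side of \eqref{one} are. By Gronwall's inequality,
\[
\E\sup_{t\leq T}e_t\leq e^{CT}\big(\E e_0+o(1)\big).
\]
It remains to consider
\[
e_0=(N^*)^{-\beta}\Big\lVert\sum_{i=1}^{N^*}f_\eta(\phi_0^i,\cdot)\Big\rVert_{\cH^2}+N^{-\beta}\Big\lVert\sum_{i=1}^{N}f_1(\theta_0^i,\cdot)\Big\rVert_{L^2}.
\]
The critic's summands satisfy \eqref{tail}, and they are integrable since $Y\leq C(1+|w_0|^2)$. The actor's summands are bounded in $L^2$. All are centered, because $h_0$ is centered and independent of $(w_0,z_0)$. Lemma \ref{lemma_lln} with $\lambda=\beta$ gives $\E e_0\to0$.
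\end{proof}

\begin{remark}
The proof used only $\sigma\in C_b^3(\R)$ and $\eta\in C^2$, and no moment of $z_0$. Of the clipping exponent it used only $\delta<1-\beta$ and $\delta\leq\frac13$.
\end{remark}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
\leavevmode
\begin{enumerate}
\item Put $n=N^*$ and $X_i=f_\eta(\phi_0^i,\cdot)$, and let $s_1,\dots,s_n$ be independent uniform signs, independent of the $X_i$. The $X_i$ are independent and centered, so symmetrization gives $\E\nor{\sum_is_iX_i}_{\cH^2}\leq2\E\nor{\sum_iX_i}_{\cH^2}$. Averaging over the signs alone, we have $X_j=\E_s[s_j\sum_is_iX_i]$, and hence $\max_j\nor{X_j}_{\cH^2}\leq\E_s\nor{\sum_is_iX_i}_{\cH^2}$. Therefore
\begin{equation}\label{lower}
2\,\E\nor{\hQ_0-Q_0}_{\cH^2}\geq n^{-\beta}\,\E\max_{j\leq n}\nor{X_j}_{\cH^2}\geq\PP\Big(\max_{j\leq n}\nor{X_j}_{\cH^2}>n^\beta\Big)\geq1-e^{-n\PP(Y>n^\beta)}.
\end{equation}
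So \eqref{goal} at $t=0$ forces \eqref{tail}.

\item It suffices to show that $\E Y^{1/\beta}<\infty$. In case (b) this follows from $Y\leq C(1+|w_0|^2)$. Case (a) is contained in (b), since then $2/\beta\leq3$. In case (c), integrating along lines parallel to $w\neq0$ gives $\int_\Omega\sigma''(w\cdot x+z)^2d\mu(x)\leq C/|w|$. Hence
\[
Y^2\leq C(1+|w_0|^2)+C|w_0|^4\int_\Omega\sigma''(w_0\cdot x+z_0)^2\,d\mu(x)\leq C(1+|w_0|^3),
\]
and $\E Y^2<\infty$.

\item Take $\Omega=(-1,1)$ with Lebesgue measure, $\eta(x)=\cos(\pi x/2)$, $\sigma=\sin$, and any admissible coefficients. Choose $q\in(3,2/\beta)$. Let $h_0$ be a uniform sign, let $z_0$ be standard normal, and let $w_0$ be symmetric with $\PP(|w_0|>s)=(1+s)^{-q}$. Then $\E|w_0|^3<\infty$, so Assumption \ref{ass_net} holds. As $|w|\to\infty$, uniformly in $x$ and $z$,
\[
\big(\eta(x)\sin(wx+z)\big)''=-w^2\eta(x)\sin(wx+z)+O(|w|),\qquad\int_{-1}^1\eta(x)^2\sin^2(wx+z)\,dx\to\frac12,
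\]
the latter by the Riemann--Lebesgue lemma. Thus $Y\geq w_0^2/2$ whenever $|w_0|$ is large. For large $n$,
\[
n\,\PP(Y>n^\beta)\geq n\big(1+\sqrt2\,n^{\beta/2}\big)^{-q},
\]
and this tends to infinity because $\beta q<2$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
The failure in part 3 is not confined to $t=0$. The event $\max_{j\leq n}|w_0^j|>n^{1/q}$ has probability bounded away from zero. By the first inequality in \eqref{lower}, the expected initial error is therefore at least of order $n^{2/q-\beta}$. On the other hand, \eqref{size} and \eqref{move} give $\E\nor{\hQ_t-\hQ_0}_{\cH^2}\leq Cn^\delta$. If $\delta<2/q-\beta$, the expectation in \eqref{goal} thus diverges at every $t\geq0$.
\end{remark}

\end{document}
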